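# Semi-Random and Magnitude-Free Robustness: Matrix Completion with Huber Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the completion of a low-rank matrix from noisy entries, a random $\eta$ fraction of which are replaced by outliers. Known guarantees degrade with the magnitude of the entries, lose a polynomial in the dimension, or need the outliers to be rare and to have random signs. They also need the observed positions to be close to uniform. *Can an efficient algorithm reach the noise floor when almost half of the observations are wrong and an adversary has a hand in choosing which entries are observed?*

We show that it can. Let $M$ be a $\mu$-incoherent $n\times n$ matrix of rank $r$. Each entry is revealed with probability $p\ge\widetilde\Omega(\mu^2r^2/n)$, and an adversary then reveals any further entries it likes. For every fixed $\eta<1/2$ and Gaussian noise of variance $\sigma^2$, we estimate $M$ in polynomial time with root mean square error $O(\sigma\eta+\sigma\sqrt{r/(pn)})$. This is the minimax rate, and it does not involve the size or the condition number of $M$. Under the planted clique conjecture, the quadratic dependence on $\mu r$ is necessary.

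The algorithm builds on the spectral sub-sampling constraint that Chen, Koehler, Moitra and Yau introduced for distribution-free regression. The new ingredient is a sum-of-squares proof that a weighting which sub-samples the singular spaces of one incoherent matrix also sub-samples its difference with every other one.

## 1 Introduction

### 1.1 Background

Matrix completion asks for a low-rank matrix $M$ given a few of its entries [CR09]. Robust PCA asks the same when some entries are grossly wrong [CSPW11, CLMW11]. If the other entries are exact, convex programming tolerates a constant fraction of randomly placed outliers. Much less is known when the other entries are noisy.

The difficulty is that the problem has two scales: the size $R$ of the entries and the noise level $\sigma\ll R$. Bounds that allow arbitrary outliers contain a term of order $R\sqrt\eta$ [ANW12, KLT17]. The stability bounds for principal component pursuit avoid $R$, but exceed $\sigma$ by a power of the dimension [ZLW+10, WL17]. Chen, Fan, Ma and Yan [CFMY21] reach the noise floor when the outliers have independent random signs, their fraction is $O(1/\log n)$, and $M$ is well conditioned. Huber's model, the standard one in robust statistics, allows a constant fraction of outliers with arbitrary values. This leaves a basic question:

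> *What error can be achieved in polynomial time for an incoherent low-rank matrix under Huber contamination? Must it depend on $R$?*

A second difficulty is that observed positions are rarely uniform. In the semi-random model of Cheng and Ge [CG18], an adversary may reveal extra entries on top of a random sample. Extra entries can already mislead natural algorithms when they are exact. With contamination, the outliers among them can far outnumber the entire random sample. We know of no guarantee in this model with a constant fraction of gross errors, even when $\sigma=0$.

> *Can the same error be achieved when the observed positions are semi-random?*

We answer both questions. Our starting point is the work of Chen, Koehler, Moitra and Yau [CKMY20] on linear regression. They noticed that randomly placed outliers are a spectral sub-sample of any design, and required the same of the points their estimator discards. We make this idea work for a problem whose design, the pair of singular spaces of $M$, is itself unknown.

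### 1.2 Our Results

Throughout, $M\in\mathbb R^{m\times n}$ with $m\le n$ has rank at most $r$ and is $\mu$-incoherent. We write $k=\mu r$, assume $\|M\|_F\le R\sqrt{mn}$, and measure error by
$$\operatorname{err}(\widehat M)=\|\widehat M-M\|_F/\sqrt{mn}.$$

**Semi-random observations with Huber contamination.** Our main result is the following.

**Theorem 1.1** (Informal version of Theorem 7.2). *Suppose the observed set is any superset of a random sample of rate $p$. Each observed entry is independently an outlier, drawn from an arbitrary distribution, with probability $\eta\le0.499$. Otherwise it equals $M_{ij}+N(0,\sigma^2)$. If $pm\gtrsim k^2\log n\cdot\log(2+nR/\sigma)$, then a polynomial-time algorithm achieves, with high probability,*
$$\operatorname{err}(\widehat M)\lesssim\sigma\eta+\sigma\sqrt{\frac r{pm}}.\tag{1}$$

Nothing is assumed about the condition number or the smallest singular value of $M$. The number $0.499$ stands for any constant below $1/2$. The same rate holds for any symmetric noise, with a quantile in place of $\sigma$. We also treat asymmetric heavy-tailed noise (Corollary 7.3).

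**Uniform observations with adaptive outliers.** Without the extra entries, the logarithm of $R/\sigma$ disappears and the adversary can be stronger.

**Theorem 1.2** (Informal version of Theorem 7.1). *If the observed set is a random sample of rate $p$, then (1) holds as soon as $pm\gtrsim k^2\log n$. The outlier values may depend on all the randomness in the problem. When $\sigma=0$, recovery is exact.*

For $r,\mu=O(1)$, this raises the outlier fraction of [CFMY21] from $O(1/\log n)$ to any constant below $1/2$. It also removes their assumptions on signs, conditioning and signal strength. If the signs are random, as they assume, the term $\sigma\eta$ vanishes as well.

**Optimality.** The rate and the exponent of $k$ cannot be improved.

**Proposition 1.3** (Informal version of Propositions 8.1 and 8.2). *Every estimator has error $\Omega(\sigma\eta+\sigma\sqrt{r/(pm)})$ on some instance. Under the planted clique conjecture, $k^2$ cannot be replaced by $k^{2-\epsilon}$ in either theorem.*

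**Limits on the adversary.** The outlier positions have to be random. An adversary who chooses them can erase a rank-one matrix supported on an $(m/k)\times(n/k)$ block, while touching only a $1/k$ fraction of each row and column.

The extra entries also have to be chosen before the outlier positions are known. Otherwise, take $\sigma=0$, $p\le\eta$, and two candidate matrices. The adversary reveals extra corrupted entries until each position shows either candidate with probability $p(1-\eta)$. The candidates are then indistinguishable. The same symmetry rules out $\eta=1/2$.

**What we do not prove.** Our algorithms solve degree-8 sum-of-squares programs and are not practical. Our bounds are in Frobenius norm, whereas [CFMY21] also control individual entries. We do not know whether Theorem 1.1 extends to adaptive outlier values, or holds without the factor $\log(2+nR/\sigma)$ in the sampling rate.

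### 1.3 Roadmap

Section 2 explains the ideas, Section 3 reviews earlier work, and Section 4 defines the models. Section 5 analyzes an estimator for a fixed weighting of the entries. Section 6 shows how to choose the weighting. Section 7 derives the main theorems, and Section 8 proves the lower bounds.

## 2 Technical Overview

### 2.1 Sub-Sampling an Unknown Design

Suppose a candidate $Z$ fits every observed entry up to the noise level, except on a discarded set with indicator $b$. The true matrix does the same with some $b^*$. The difference $\Delta=Z-M$ is then small outside both sets. We would be done if each set carried less than half of the observed mass $\sum\Delta_{ij}^2$.

In regression, $\Delta$ lies in a known subspace, so this requirement is a semidefinite constraint on $b$ [CKMY20]. Here $\Delta$ ranges over a nonconvex set, and the requirement does not hold uniformly over it. The matrix $\Delta$ can be concentrated on one row, and that row can be aligned with its own outliers.

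**Each solution answers for its own subspaces.** We require the centered version of $b$ to have small operator norm. We also require each of its rows and columns to sub-sample the singular spaces *of $Z$*. These are polynomial constraints. The true set $b^*$ satisfies them for the singular spaces *of $M$*, which are fixed in advance.

The two conditions concern different subspaces, yet each controls the same $\Delta$ (Lemma 5.5). The reason is an identity for the entrywise square of $\Delta$. Two of its terms involve the singular spaces of only one matrix, and we may choose which. Every other term is a product of a matrix with incoherent column space and a matrix with incoherent row space. The operator norm alone controls such products.

**Reaching the sharp rate.** We minimize the Huber loss subject to these constraints. A minimax argument splits the clipped outliers into a matrix of small operator norm and a bias of $O(\sigma\eta)$ per entry (Lemma 5.7). These give the two terms of (1).

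### 2.2 Semi-Random Observations

The hidden random sample would be a good weighting of the observed entries. We cannot search for it jointly with $Z$, because the search could put all the weight on outliers.

We therefore split the data into batches. The weights for a batch are chosen from its positions and the previous estimate, without looking at its values. We ask for weights that come with a sum-of-squares proof that they do not shrink distances between incoherent matrices near that estimate. Lemma 5.5 shows that the hidden sample has such a proof. Each batch then cuts the error by a factor of four, down to the noise floor.

## 3 Related Work

**Outliers without noise.** With random positions, signs fixed in advance and a joint incoherence assumption, convex programming recovers $M$ exactly [CLMW11, Li13, CJSC13]. These results need fewer samples than ours when the joint incoherence is small. Under standard incoherence alone, their requirement is also quadratic in $\mu r$, and Chen [Che15] showed that this is a computational barrier. Without outliers, $\Theta(\mu rn\log n)$ entries suffice [Har26]. With adversarial positions, the tolerable fraction is of order $1/(\mu r)$ [CGJ17].

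**Outliers with noise.** The bounds of [ANW12, KLT17, Tho20] assume bounded entries in place of incoherence, and depend on that bound. For that larger class the dependence is unavoidable. The estimator of [dLN+21] is consistent under symmetric outliers, again with error proportional to the size of the entries. The closest result to Theorem 1.2 is [CFMY21], which uses $pn\gtrsim\kappa^4\mu^2r^2\operatorname{polylog}n$ for condition number $\kappa$. Heavy-tailed noise without contamination is treated in [WF22].

**Semi-random observations.** Reweighting the entries to resemble a uniform sample is due to [CG18]. Kelner, Li, Liu, Sidford and Tian [KLL+24] adapt the weights to the current iterate and allow bounded noise. We borrow both ideas. Neither paper allows gross errors.

**Techniques.** The sub-sampling constraint, and its use inside sum of squares to reach breakdown point $1/2$, come from [CKMY20]. The general method follows [HL18, KSS18]. Projections appear as program variables in [BK21], and the Huber loss is combined with sum of squares in [dNNS23]. Lemma 5.4 is a sum-of-squares form of a mixing inequality from [BJ14, LLR16, CL19]. The duality in Lemma 5.7 is the one behind dense model theorems [RTTV08].

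## 4 Preliminaries

### 4.1 Formal Description of Models

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The entrywise product is $\circ$, and $J$ is the all-ones matrix. For weights $w\ge0$, let $\|X\|_w^2=\sum_{ij}w_{ij}X_{ij}^2$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

**Definition 4.1.** A *frame* is a triple $(Z,P,Q)$, with $Z$ of size $m\times n$ and $P,Q$ symmetric, such that
$$P^2=P,\quad Q^2=Q,\quad PZ=Z=ZQ,\quad P_{ii}\le\frac km,\quad Q_{jj}\le\frac kn,\quad\operatorname{tr}P\le r.$$

Let $P^*,Q^*$ be the orthogonal projections onto the column and row spaces of $M$. Our only structural assumption is that $(M,P^*,Q^*)$ is a frame, where $k\ge r\ge1$.

Let $c_{ij}\sim\operatorname{Ber}(\eta)$ and noise variables $\xi_{ij}$ be mutually independent, and independent of the observed set $\Omega$. For $(i,j)\in\Omega$, the learner sees $Y_{ij}=M_{ij}+\xi_{ij}$ if $c_{ij}=0$, and an outlier if $c_{ij}=1$.

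**Definition 4.2** (Uniform model). Each position lies in $\Omega$ independently with probability $p$. The outliers may depend arbitrarily on $M,\Omega,c,\xi$.

**Definition 4.3** (Semi-random model). Each position lies in a hidden set $\Omega_0$ independently with probability $p$. An adversary who knows $M$ and $\Omega_0$ picks $\Omega\supseteq\Omega_0$ and an outlier distribution for each position. Then $c$, $\xi$ and the outliers are drawn independently.

The second model includes independent sampling with arbitrary unknown probabilities $p_{ij}\ge p$.

**Assumption 4.4** (Noise). For a threshold $\tau\ge0$, let $\psi(x)=\max(-\tau,\min(x,\tau))$. For all $i,j$,
$$\eta+(1-\eta)\Pr[|\xi_{ij}|>\tau]\le\theta<\tfrac12,\qquad|\mathbb E\,\psi(\xi_{ij})|\le\beta,\qquad\operatorname{Var}\psi(\xi_{ij})\le v^2.$$

The learner is given the numerical parameters of the model. Put $\rho=1-2\theta$, and for a sampling rate $q\in(0,1]$ define
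$$\mathcal E(q)=\frac1\rho\left(\beta+\eta\tau+(v+\tau\sqrt\eta)\sqrt{\frac r{qm}}+\frac{\tau\sqrt{r\log n}}{q\sqrt{mn}}\right).$$
For a sufficiently large absolute constant $C_0$, we will work under the conditions
$$qm\ge C_0\,\frac{k^2\log n}{\rho^2},\qquad\gamma=\frac{\rho q}{10^4}.\tag{2}$$

### 4.2 Technical Preliminaries

**Concentration.** We use three standard facts.

**Fact 4.5** ([BvH16, Corollary 3.12 and Remark 3.13]). *Let $X\in\mathbb R^{m\times n}$ have independent mean-zero entries bounded by $L$, whose variances sum to at most $V$ in every row and column. Then $\Pr[\|X\|\ge C\sqrt V+x]\le2ne^{-x^2/(CL^2)}$ for an absolute constant $C$. In particular, $\|X\|\lesssim\sqrt V+L\sqrt{\log n}$ in expectation and with probability $1-O(n^{-3})$.*

**Fact 4.6** (Matrix Bernstein [Tro12]). *Let $X_l$ be independent mean-zero symmetric matrices of size at most $n$, with $\|X_l\|\le L$ and $\|\sum_l\mathbb EX_l^2\|\le V$. Then $\|\sum_lX_l\|\lesssim\sqrt{V\log n}+L\log n$ with probability $1-O(n^{-4})$.*

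**Fact 4.7** ([BLM13, Theorems 6.10 and 11.6]). *(a) A convex $1$-Lipschitz function $\Phi$ of independent $[0,1]$-valued variables satisfies $\Pr[\Phi>\mathbb E\Phi+x]\le e^{-x^2/2}$. (b) For independent uniform signs $\varepsilon_l$ and a bounded set $S$ of vectors, $\mathbb E\sup_{x\in S}\sum_l\varepsilon_l|x_l|\le\mathbb E\sup_{x\in S}\sum_l\varepsilon_lx_l$.*

**Sum of squares.** An axiom is either an equation $e=0$ or an inequality $G\succeq0$, where $G$ is a symmetric matrix of polynomials, possibly $1\times1$. A *proof* of $h\ge0$ writes $h$ as a sum of squares, terms $z^\top Gz$ for polynomial vectors $z$, and polynomial multiples of the equations. Every term must have degree at most 8. We write $\equiv$ for equality modulo the equations.

A *pseudoexpectation* is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most 8, with $\widetilde{\mathbb E}1=1$, that is nonnegative on every $h$ with a proof. It satisfies the Cauchy–Schwarz inequality. Evaluation at a true solution is a pseudoexpectation. Optimizing over pseudoexpectations and searching for proofs are semidefinite programs of polynomial size.

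As is customary, we treat these programs as exactly solvable. In the bit model one adds a large ball constraint and solves them to exponentially small error, so the running time also depends on the bit length of the input.

## 5 Sum of Squares for Fixed Weights

### 5.1 Setup and Main Result

Call $w\in[0,1]^{m\times n}$ *$q$-admissible* if it is supported on observed positions, its row sums are at most $2qn$, and its column sums are at most $2qm$. In this section $w$ is fixed, probabilities are over $c$ and $\xi$, and the outlier values are arbitrary.

**Theorem 5.1.** *Suppose Assumption 4.4 and (2) hold, and $w$ is $q$-admissible. With probability $1-O(n^{-3})$, Program 5.3 is feasible and its optimizer satisfies*
$$\widetilde{\mathbb E}\|Z-M\|_w^2\le\frac q{200}\,\widetilde{\mathbb E}\|Z-M\|_F^2+O\big(qmn\,\mathcal E(q)^2\big).$$

### 5.2 Algorithm Specification

**Definition 5.2.** An $m\times n$ matrix $W$ is *balanced* for a frame $(Z,P,Q)$ if $W^\top W\preceq(\gamma^2mn/k^2)I$ and, for all $i$ and $j$,
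$$-\gamma I\preceq Q\operatorname{diag}(W_{i\cdot})Q\preceq\gamma I,\qquad-\gamma I\preceq P\operatorname{diag}(W_{\cdot j})P\preceq\gamma I.$$

**Program 5.3.** The variables are $Z,P,Q$, together with $b_{ij},f_{ij},u_{ij}$ for $(i,j)$ in the support of $w$. The axioms are:

1. (Incoherence) $(Z,P,Q)$ is a frame.
2. (Only discarded entries are corrected) $b_{ij}^2=b_{ij}$, $(1-b_{ij})f_{ij}=0$, and $-u_{ij}\le f_{ij}\le u_{ij}$.
3. (Discarded entries are a sub-sample) $w\circ(b-\theta J)$ is balanced for $(Z,P,Q)$.

Over all pseudoexpectations, minimize
$$\widetilde{\mathbb E}\sum_{ij}w_{ij}\Big[\tfrac12(Y_{ij}-Z_{ij}-f_{ij})^2+\tau u_{ij}\Big],$$
and return $\widehat M=\widetilde{\mathbb E}Z$.

If $f_{ij}$ were unrestricted, minimizing over $f_{ij}$ and $u_{ij}$ would give the Huber loss of $Y_{ij}-Z_{ij}$. Cauchy–Schwarz gives $\|\widehat M-M\|_F^2\le\widetilde{\mathbb E}\|Z-M\|_F^2$.

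### 5.3 Balance for One Frame Controls All Differences

In the next two lemmas, the entries of $W$ and of each frame have degree at most one. They may be constants. The hypotheses are taken as axioms.

**Lemma 5.4.** *Suppose $W^\top W\preceq(\gamma^2mn/k^2)I$. Let $P$ and $Q$ come from frames, not necessarily the same one. For any $m\times n$ matrices $X,X'$ of degree at most two, there is a proof of*
$$\pm\langle W,(PX)\circ(X'Q)\rangle\le\frac\gamma2\big(\|X\|_F^2+\|X'\|_F^2\big).$$

*Proof.* For $l\in[m]$ and $h\in[n]$, define vectors by $\phi^{lh}_i=P_{il}X'_{ih}$ and $\chi^{lh}_j=X_{lj}Q_{hj}$. The inner product equals $\sum_{l,h}(\phi^{lh})^\top W\chi^{lh}$. Completing a square and then using the axiom on $W$ gives, in degree 8,
$$\pm2\phi^\top W\chi\le\frac{\gamma m}k\|\phi\|^2+\frac k{\gamma m}\|W\chi\|^2\le\frac{\gamma m}k\|\phi\|^2+\frac{\gamma n}k\|\chi\|^2.$$
Finally, $\sum_{l,h}\|\phi^{lh}\|^2\equiv\sum_iP_{ii}\|X'_{i\cdot}\|^2\le\frac km\|X'\|_F^2$, and likewise $\sum_{l,h}\|\chi^{lh}\|^2\le\frac kn\|X\|_F^2$. ∎

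The next lemma is the key step. It assumes no balance for frames 1 and 2.

**Lemma 5.5** (Transfer). *Let $(Z_a,P_a,Q_a)$ be frames for $a=0,1,2$, and let $W$ be balanced for frame $0$. Put $\Delta=Z_1-Z_0$ and $\Delta'=Z_2-Z_0$. There is a proof of*
$$\pm\langle W,\Delta\circ\Delta'\rangle\le4\gamma\big(\|\Delta\|_F^2+\|\Delta'\|_F^2\big).$$
*In particular, there is a proof of $\pm\langle W,\Delta\circ\Delta\rangle\le8\gamma\|\Delta\|_F^2$.*

*Proof.* Define
$$A=\Delta Q_0,\quad K=\Delta(I-Q_0),\quad B=P_0K,\quad D=(I-P_0)\Delta,\quad E=D(I-Q_0),$$
and define primed versions from $\Delta'$. Then $\Delta=A+K$ and $K=B+E$. Since $\|\Delta\|_F^2-\|K\|_F^2\equiv\|A\|_F^2$, we have $\|K\|_F^2\le\|\Delta\|_F^2$. In the same way, $\|D\|_F^2\le\|\Delta\|_F^2$.

The frame equations give $K\equiv Z_1(I-Q_0)$ and $D\equiv(I-P_0)Z_1$. Hence $K\equiv P_1K$ and $D\equiv DQ_1$, so $E\equiv DQ_1-DQ_0$. The primed matrices satisfy the same identities with frame 2. All of these identities have degree at most three.

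Now expand:
$$\Delta\circ\Delta'=A\circ A'+B\circ B'+K\circ A'+K'\circ A+B\circ E'+K'\circ E.$$
Modulo the equations, the last four terms equal
$$(P_1K)\circ(\Delta'Q_0)+(P_2K')\circ(\Delta Q_0)+(P_0K)\circ(D'Q_2-D'Q_0)+(P_2K')\circ(DQ_1-DQ_0).$$
This is a signed sum of six products of the form in Lemma 5.4. Each contributes at most $\frac\gamma2(\|\Delta\|_F^2+\|\Delta'\|_F^2)$.

For the first two terms, viewing rows and columns as vectors,
$$\langle W,A\circ A'\rangle=\sum_i\Delta_{i\cdot}^\top Q_0\operatorname{diag}(W_{i\cdot})Q_0\,\Delta'_{i\cdot},\qquad\langle W,B\circ B'\rangle=\sum_jK_{\cdot j}^\top P_0\operatorname{diag}(W_{\cdot j})P_0\,K'_{\cdot j}.$$
Applying the axioms $-\gamma I\preceq G\preceq\gamma I$ to $z+z'$ and $z-z'$ proves $\pm z^\top Gz'\le\frac\gamma2(\|z\|^2+\|z'\|^2)$, here in degree at most seven. So these two terms obey the same bound as the other six. Adding the eight bounds finishes the proof. ∎

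### 5.4 Regularity and Feasibility

**Lemma 5.6.** *Let $W$ have independent mean-zero entries in $[-1,1]$. Suppose their variances sum to at most $2qn$ in each row and $2qm$ in each column. Under (2), $W$ is balanced for $(M,P^*,Q^*)$ with probability $1-O(n^{-3})$.*

*Proof.* Fact 4.5 gives $\|W\|\lesssim\sqrt{qn}=q\sqrt{mn}/\sqrt{qm}$. For large $C_0$, this implies $\|W\|\le\gamma\sqrt{mn}/k$.

For a row $i$, we have $Q^*\operatorname{diag}(W_{i\cdot})Q^*=\sum_jW_{ij}Q^*_{\cdot j}Q^{*\top}_{\cdot j}$, where $\|Q^*_{\cdot j}\|^2\le k/n$. Apply Fact 4.6 with $L=k/n$ and $V=2qk^2/n$. The norm of this sum is at most a constant times
$$q\left(\sqrt{\frac{k^2\log n}{qn}}+\frac{k\log n}{qn}\right),$$
and hence at most $\gamma$. Columns are handled in the same way, with $qm$ in place of $qn$. Take a union bound. ∎

Let $s_{ij}=\psi(Y_{ij}-M_{ij})$ be the clipped true residuals.

**Lemma 5.7.** *If $w$ is $q$-admissible, then with probability $1-O(n^{-3})$ the following holds for all outlier values. We can write $w\circ s=N+w\circ H$, where*
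$$\|N\|\le\lambda:=C\big((v+\tau\sqrt\eta)\sqrt{qn}+\tau\sqrt{\log n}\big),\qquad\max_{ij}|H_{ij}|\le h:=\beta+2\eta\tau,$$
*for an absolute constant $C$.*

*Proof.* On the support of $w$, we have $s=\psi(\xi)+2\tau\,c\circ g$ for some $g\in[-1,1]^{m\times n}$ that depends on the outliers. By the minimax theorem,
$$\min_{G\in[-1,1]^{m\times n}}\|w\circ(c\circ g-\eta G)\|=\max_{\|X\|_*\le1}\sum_{ij}w_{ij}\big(c_{ij}g_{ij}X_{ij}-\eta|X_{ij}|\big)\le\Phi,$$
where
$$\Phi=\max_{\|X\|_*\le1}\sum_{ij}w_{ij}(c_{ij}-\eta)|X_{ij}|$$
does not depend on $g$. Symmetrization and Facts 4.7(b) and 4.5 give
$$\mathbb E\Phi\le2\,\mathbb E\max_{\|X\|_*\le1}\sum_{ij}\varepsilon_{ij}|w_{ij}c_{ij}X_{ij}|\le2\,\mathbb E\|\varepsilon\circ w\circ c\|\lesssim\sqrt{\eta qn}+\sqrt{\log n}.$$
The function $\Phi$ is convex in $c$, and it is $1$-Lipschitz because $\|X\|_F\le1$. By Fact 4.7(a), the same bound holds for $\Phi$ with probability $1-n^{-3}$.

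Fact 4.5 also gives $\|w\circ(\psi(\xi)-\mathbb E\psi(\xi))\|\lesssim v\sqrt{qn}+\tau\sqrt{\log n}$. With $G$ the minimizer above, take
$$N=w\circ(\psi(\xi)-\mathbb E\psi(\xi))+2\tau\,w\circ(c\circ g-\eta G),\qquad H=\mathbb E\psi(\xi)+2\tau\eta G.\qquad∎$$

### 5.5 Bounding the Weighted Error

*Proof of Theorem 5.1.* Set $b^*_{ij}=1$ whenever $c_{ij}=1$ or $|\xi_{ij}|>\tau$. Using extra independent coins, set further entries to 1 so that the $b^*_{ij}$ are independent $\operatorname{Ber}(\theta)$ variables. Lemma 5.6 applies to $W^*=w\circ(b^*-\theta J)$. Condition on its conclusion and on that of Lemma 5.7.

**Feasibility.** Let $f^*=Y-M-s$ and $u^*_{ij}=|f^*_{ij}|$. If $b^*_{ij}=0$, then $f^*_{ij}=0$. So $(M,P^*,Q^*,b^*,f^*,u^*)$ satisfies the axioms, and the optimum is at most its objective value.

**Contribution of one entry.** Let $\Delta=Z-M$. Fix a position, drop its indices, and put $e=Y-Z-f$. Then $e-s=-\Delta-f+f^*$ and $\tau u^*=sf^*$. Therefore
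$$\big(\tfrac12e^2+\tau u\big)-\big(\tfrac12s^2+\tau u^*\big)=\tfrac12(e-s)^2-s\Delta+(\tau u-sf).\tag{3}$$
The last term equals $\frac{\tau+s}2(u-f)+\frac{\tau-s}2(u+f)$, so it is nonnegative by the axioms.

If $b^*=0$, then $(e-s)^2=(\Delta+f)^2\equiv(1-b)\Delta^2+(b(\Delta+f))^2$. If $b^*=1$, then $(e-s)^2+b\Delta^2\equiv(e-s)^2+(b\Delta)^2$. In both cases there is a proof of
$$(e-s)^2\ge(1-b-b^*)\Delta^2=\rho\Delta^2-(b-\theta)\Delta^2-(b^*-\theta)\Delta^2.\tag{4}$$

**Summing over entries.** Apply Lemma 5.5 twice. For $w\circ(b-\theta J)$, take frame 0 to be $(Z,P,Q)$. For $W^*$, take it to be $(M,P^*,Q^*)$. After weighting by $w$ and summing, each of the two subtracted terms in (4) is at most $8\gamma\|\Delta\|_F^2$. Put $x^2=\widetilde{\mathbb E}\|\Delta\|_F^2$ and $y^2=\widetilde{\mathbb E}\|\Delta\|_w^2$. Optimality, (3) and (4) give
$$\rho y^2\le16\gamma x^2+2\,\widetilde{\mathbb E}\langle N,\Delta\rangle+2\,\widetilde{\mathbb E}\langle w\circ H,\Delta\rangle.\tag{5}$$

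**The noise terms.** Since $(I-P)Z\equiv0$ and $M=MQ^*$, we have $(I-P)\Delta\equiv(I-P)\Delta Q^*$. Thus
$$\langle N,\Delta\rangle\equiv\langle PN,P\Delta\rangle+\langle NQ^*,(I-P)\Delta\rangle.$$
There is a proof of $\|PN\|_F^2\le\lambda^2\|P\|_F^2\equiv\lambda^2\operatorname{tr}P\le\lambda^2r$. Also $\|NQ^*\|_F^2\le\lambda^2r$. By Cauchy–Schwarz,
$$\widetilde{\mathbb E}\langle N,\Delta\rangle\le\lambda\sqrt{2r}\,x,\qquad\widetilde{\mathbb E}\langle w\circ H,\Delta\rangle\le h\sqrt{2qmn}\,y.$$

**Combining.** Substitute these bounds in (5), and use
$$2\lambda\sqrt{2r}\,x\le\gamma x^2+\frac{2\lambda^2r}\gamma,\qquad2h\sqrt{2qmn}\,y\le\frac\rho2y^2+\frac{4h^2qmn}\rho.$$
This yields
$$y^2\le\frac{34\gamma}\rho x^2+\frac{4\lambda^2r}{\rho\gamma}+\frac{8h^2qmn}{\rho^2}.$$
Since $\gamma=\rho q/10^4$, the first coefficient is at most $q/200$, and the other two terms are $O(qmn\,\mathcal E(q)^2)$. ∎

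## 6 Choosing the Weights

Theorem 5.1 is useful when the weighted norm does not underestimate the Frobenius norm. We now find weights with this property, up to a small multiple of the current error.

**Program 6.1.** The input is a set $\Omega'$ of observed positions, a rate $q$, a matrix $\bar Z$ and a radius $\delta$. Find $q$-admissible weights $w$ supported on $\Omega'$, together with a proof of
$$q\|Z_1-Z_2\|_F^2-\|Z_1-Z_2\|_w^2\le32\gamma\big(\|Z_1-\bar Z\|_F^2+\|Z_2-\bar Z\|_F^2+2\delta^2\big)\tag{6}$$
from the axioms that $(Z_1,P_1,Q_1)$ and $(Z_2,P_2,Q_2)$ are frames.

The coefficients of (6) are affine in $w$. So this is a single semidefinite program in $w$ and the proof. It does not read the values of $Y$ on $\Omega'$.

**Lemma 6.2** (Feasibility). *Let $S$ contain each position independently with probability $q$, and assume (2). With probability $1-O(n^{-3})$, the indicator $w^*$ of $S$ has row sums at most $2qn$ and column sums at most $2qm$, and $qJ-w^*$ is balanced for $(M,P^*,Q^*)$. On this event, Program 6.1 is feasible for every $\Omega'\supseteq S$ and every $\bar Z,\delta$ with $\|\bar Z-M\|_F\le\delta$.*

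*Proof.* The first claim follows from the Chernoff bound and Lemma 5.6. For the second, put $\Delta_a=Z_a-M$ and expand $(\Delta_1-\Delta_2)\circ(\Delta_1-\Delta_2)$. Lemma 5.5, with the true frame as frame 0, proves
$$q\|Z_1-Z_2\|_F^2-\|Z_1-Z_2\|_{w^*}^2\le16\gamma\big(\|\Delta_1\|_F^2+\|\Delta_2\|_F^2\big).$$
The inequality $\|\Delta_a\|_F^2\le2\|Z_a-\bar Z\|_F^2+2\delta^2$ has a proof of degree two. Together they prove (6) for $w^*$. ∎

**Lemma 6.3** (Progress). *Suppose $\|\bar Z-M\|_F\le\delta$, the weights $w$ solve Program 6.1, and the conclusion of Theorem 5.1 holds for $w$. Then, for an absolute constant $C_1$, the output of Program 5.3 satisfies*
$$\|\widehat M-M\|_F\le\delta/4+C_1\sqrt{mn}\,\mathcal E(q).$$

*Proof.* Substitute the true frame for frame 2 in the proof of (6). What remains is a proof from the axioms of frame 1, so we may apply the pseudoexpectation of Program 5.3. Let $x,y$ be as before. Since $\|Z-\bar Z\|_F^2\le2\|Z-M\|_F^2+2\delta^2$, we get
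$$qx^2\le y^2+64\gamma x^2+160\gamma\delta^2.$$
Theorem 5.1 and $\gamma\le q/10^4$ give $0.98\,x^2\le0.016\,\delta^2+O(mn\,\mathcal E(q)^2)$. Take square roots. ∎

## 7 Putting Everything Together

**Theorem 7.1** (Uniform model). *In the setting of Definition 4.2 and Assumption 4.4, suppose $pm\ge C_0k^2\log n/\rho^2$. Run Program 5.3 with $q=p$ and with $w$ the indicator of $\Omega$. With probability $1-O(n^{-3})$, its output satisfies $\operatorname{err}(\widehat M)\lesssim\mathcal E(p)$.*

*Proof.* Condition on a set $\Omega$ for which the event of Lemma 6.2 holds. Then $w$ is admissible, and Lemma 5.5 gives $y^2\ge(p-8\gamma)x^2\ge0.99\,px^2$. Comparing with Theorem 5.1 yields $x^2\lesssim mn\,\mathcal E(p)^2$. ∎

For the semi-random model we use $T$ batches. The later batches are larger, which keeps $T$ out of the statistical error.

**Algorithm 1** (Reweight and Fit).

1. For $t\in[T]$, let $\pi_t=\frac1{2T}+2^{t-T-2}$, so that $\sum_t\pi_t\le1$. Independently give each position color $t$ with probability $\pi_t$, and otherwise no color. Let $\Omega_t$ be the observed positions of color $t$, and let $q_t=p\pi_t$.
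2. Set $\widehat M_0=0$ and $\delta_0=R\sqrt{mn}$.
3. For $t=1,\dots,T$:
   - Obtain $w_t$ from Program 6.1 with input $(\Omega_t,q_t,\widehat M_{t-1},\delta_{t-1})$.
   - Obtain $\widehat M_t$ from Program 5.3 with weights $w_t$ and rate $q_t$.
   - Set $\delta_t=\delta_{t-1}/4+C_1\sqrt{mn}\,\mathcal E(q_t)$.
4. Return $\widehat M_T$. If any program is infeasible, return 0.

**Theorem 7.2** (Main, semi-random model). *In the setting of Definition 4.3 and Assumption 4.4, suppose $pm\ge2C_0Tk^2\log n/\rho^2$. Algorithm 1 runs in polynomial time and, with probability $1-O(n^{-2})$,*
$$\operatorname{err}(\widehat M_T)\le4^{-T}R+O(\mathcal E(p)).$$

*Proof.* Every $q_t$ satisfies (2), and $T\le n$. The positions of $\Omega_0$ with color $t$ form a random sample of rate $q_t$ contained in $\Omega_t$. So the event of Lemma 6.2 holds for every batch with probability $1-O(n^{-2})$.

Now condition on $\Omega_0$, the adversary's choices, the coloring, and the data of colors below $t$. This fixes $w_t$, and does not change the law of $c$ and $\xi$ on color $t$. Thus, whenever $w_t$ exists, the conclusion of Theorem 5.1 fails in round $t$ with probability $O(n^{-3})$. Take a union bound over $t$.

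On these events, Lemmas 6.2 and 6.3 show by induction that every program is feasible and that $\|\widehat M_t-M\|_F\le\delta_t$. Finally, $\mathcal E(q_t)\le\mathcal E(p)/\pi_t\le2^{T-t+2}\mathcal E(p)$, so
$$\frac{\delta_T}{\sqrt{mn}}\le4^{-T}R+C_1\sum_{t=1}^T4^{t-T}\,2^{T-t+2}\,\mathcal E(p)\le4^{-T}R+8C_1\mathcal E(p).\qquad∎$$

It remains to choose the threshold $\tau$.

**Corollary 7.3.** *Under the sampling condition of either theorem, the following hold.*

*(a) If the noise is symmetric and $\Pr[|\xi_{ij}|>\tau]\le(1-2\eta)/4$, then we can take $\rho=(1-2\eta)/2$ and*
$$\mathcal E(p)\lesssim\frac\tau{1-2\eta}\Big(\eta+\sqrt{\frac r{pm}}\Big).$$

*(b) If $\eta\le0.499$, $\mathbb E\xi_{ij}=0$ and $\mathbb E|\xi_{ij}|^\ell\le\sigma^\ell$ for some $\ell\ge2$, then we can take $\rho=0.001$ and*
$$\mathcal E(p)\lesssim\sigma\eta^{1-1/\ell}+\sigma\sqrt{\frac{r+\log n}{pm}}.$$

*Proof.* For (a), take $\beta=0$ and $v=\tau$, and use $\log n\le pn$.

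For (b), let $\alpha=\eta+\frac{\log n}{pn}\le1$ and $\tau=\sigma(2000/\alpha)^{1/\ell}$. Markov's inequality allows $\theta=0.4995$. We can take $v=\sigma$ and $\beta=\sigma^\ell/\tau^{\ell-1}$. Then
$$\beta+\eta\tau\lesssim\sigma\alpha^{1-1/\ell}\le\sigma\eta^{1-1/\ell}+\sigma\sqrt{\frac{\log n}{pn}}.$$
Since $\tau\sqrt\alpha\lesssim\sigma$, the remaining terms are $O(\sigma\sqrt{r/(pm)})$. ∎

For Gaussian noise, part (a) applies with $\tau=O(\sigma)$. This gives Theorem 1.2, including exact recovery at $\sigma=\tau=0$. Taking $T=\lceil\log(2+nR/\sigma)\rceil$ gives Theorem 1.1.

Outliers with fixed magnitudes and independent random signs can be counted as part of a symmetric noise distribution. If their rate is at most $0.499$, Assumption 4.4 holds with $\eta=\beta=0$, $\tau=O(\sigma)$ and $\theta=0.4995$. The error is then $O(\sigma\sqrt{r/(pm)})$, as claimed in Section 1.2.

## 8 Lower Bounds

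The arguments here are standard, and we include them to confirm that they apply to our models. The first follows [CGR18, KLT11], and the second adapts [Che15]. Both use uniform sampling and independent outliers, so they apply to Definitions 4.2 and 4.3 alike.

**Proposition 8.1.** *Suppose $r$ divides $m$ and $n$, $k\ge2r$, and the noise is $N(0,\sigma^2)$. If $R$ is large enough, every estimator has error $\Omega(\sigma\eta+\sigma\sqrt{r/(pm)})$ with probability at least $1/7$ on some instance.*

*Proof.* We prove the two terms separately. The densities $\varphi_0,\varphi_1$ of $N(0,\sigma^2)$ and $N(\eta\sigma,\sigma^2)$ have total variation distance at most $\eta$. So $(1-\eta)\max(\varphi_0,\varphi_1)$ has mass at most one, and some distribution is an $\eta$-contamination of both. The matrices $0$ and $\eta\sigma J$ are then indistinguishable.

For the second term, let $U\in\{0,1\}^{m\times r}$ and $V\in\{0,1\}^{n\times r}$ indicate partitions into $r$ equal blocks. Let
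$$M=U(LV^\top+aS),\qquad a^2=\frac{\sigma^2r}{4pm},$$
with $S$ uniform in $\{\pm1\}^{r\times n}$. As $L\to\infty$, the row space tends to the span of $V$. So for large $L$, every such $M$ satisfies our assumption. Let the outliers follow the clean distribution.

Flipping one sign changes the law of the data by KL divergence $2pma^2/(r\sigma^2)=1/2$. By Pinsker's inequality, any guess of that sign errs with probability at least $1/4$. Round $\widehat M$ to the nearest member of the family. With probability at least $1/7$, at least $rn/8$ signs are wrong. Each wrong sign contributes at least $a^2m/r$ to $\|\widehat M-M\|_F^2$, so $\operatorname{err}(\widehat M)\ge a/\sqrt8$. ∎

**Proposition 8.2.** *Assume that for every $\zeta>0$, no polynomial-time algorithm finds a planted clique of size $n^{1/2-\zeta}$ in $G(2n,1/2)$ with high probability. Then for no $\epsilon>0$ do Theorems 1.1 and 1.2 hold with $k^{2-\epsilon}$ in place of $k^2$, even for $r=1$, $p=1$ and $\eta=1/3$.*

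*Proof.* Take $\epsilon<1$ and $\zeta=\epsilon/8$. Split the vertices at random into two halves. With high probability, the two parts $S_1,S_2$ of the clique each contain at least a third of it. Delete each edge between the halves independently with probability $1/3$.

Each entry of the resulting biadjacency matrix differs from $M=\mathbf 1_{S_1}\mathbf 1_{S_2}^\top$ independently with probability $1/3$. This $M$ has rank one and satisfies our assumption with $k=3n^{1/2+\zeta}$, and $k^{2-\epsilon}\le n^{1-\Omega(1)}$. Add Gaussian noise with $\sigma=n^{-2}$. Guarantee (1) would give $\|\widehat M-M\|_F=o(1)$, and rounding would reveal the clique. ∎
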